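\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PSL}{\mathrm{PSL}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Tr}{Tr}

\title{Randomized subspace projection and the Ramanujan threshold\\
for tensor eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well separated the dominant eigenvalues of a sum of $r$ Kronecker
products, or of a matrix of tensor train (TT) rank $r$, must be for the
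corresponding eigenvectors to be computable in polynomial time without an initial
guess. For Hermitian matrices, fixed $r\ge2$ and fixed $\rho<2\sqrt r/(r+1)$, a
randomized subspace projection method approximates every eigenvector with
$|\lambda_{m+1}/\lambda_j|\le\rho$. Its cost in exact arithmetic is polynomial in the
dimension, the mode size, $m$ and the inverse error. When $r$ is a prime congruent
to $1$ modulo $4$, the problem with $\rho=2\sqrt r/(r+1)$, one more Kronecker term
and polynomially large mode sizes is NP-hard under randomized reductions. For large
$r$ the threshold is therefore $(2+o(1))/\sqrt r$. In the same sense, the threshold
for non-Hermitian matrices with a polynomially conditioned eigenbasis is
$(1+o(1))/\sqrt r$, and the best factor for approximating the range of a TT matrix
in the spectral norm is $(1/2+o(1))\sqrt r$. The method makes one sweep over the
modes and uses no rank truncation. The hard matrices are built from Ramanujan
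graphs of composite modulus.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the dominant eigenpairs
\begin{equation}\label{eq:eigen}
A\psi_j=\lambda_j\psi_j,\qquad |\lambda_1|\ge|\lambda_2|\ge\cdots,
\end{equation}
of a matrix given as
\begin{equation}\label{eq:kron}
A=\sum_{a=1}^{r}A_1^{(a)}\otimes\cdots\otimes A_d^{(a)},\qquad
A_k^{(a)}\in\C^{n_k\times n_k},\quad n_k\le n,
\end{equation}
or, more generally, as a tensor train (TT) matrix of rank $r$ \cite{Oseledets}. The
order of $A$ can be $n^d$, so an algorithm that is polynomial in the dimension $d$
has to keep all vectors in compressed form. This creates a conflict. A polynomial
filter of degree $q$ damps the unwanted eigenvectors at a rate exponential in $q$,
but it can multiply TT ranks by $r^q$. A random starting vector has exponentially
small overlap with $\psi_1$. The classical bounds for subspace iteration and Krylov
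methods \cite{HMT,Musco} therefore call for a degree proportional to $d$, and hence
for exponential ranks, even when $|\lambda_2/\lambda_1|$ is a small constant.

In practice one uses alternating optimization, as in the density matrix
renormalization group (DMRG) \cite{White,Dolgov}, or truncates the ranks within a
classical iteration. Dektor, DelMastro, Ye, Van Beeumen and Yang \cite{Dektor} took
the second route with Chebyshev filtered subspace iteration, which also applies to
non-Hermitian matrices. In their experiments it converges in cases where truncated
Lanczos or DMRG stalls. Their analysis uses the eigenvalue ratio to bound the
truncation error that one iteration can tolerate. It leaves open what rank is needed
to meet this bound, and thus for which ratios \eqref{eq:eigen} can be solved
efficiently at all. Eigenvalue problems of related form are known to be hard in the
worst case \cite{Schuch,Bookatz}, but those results do not locate the boundary.

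We locate it. The algorithm is a randomized subspace projection that sweeps once
over the modes and returns an orthonormal basis $Q$ in TT format. For any TT matrix
$F$ of rank $R$ and any $m$, it satisfies with high probability
\begin{equation}\label{eq:introbound}
\|F-QQ^*FQQ^*\|\le C\sqrt{dnR}\;\sigma_{m+1}(F)
\end{equation}
in the spectral norm, where $C$ is an absolute constant. The cost is polynomial in
$n,R,m$ and, up to logarithms, linear in $d$. One sweep serves for any polynomial
$F$ in $A$ of degree at most $q$, so the filter need not be chosen in advance. For
fixed $r\ge2$ we obtain the following picture.
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
Problem & Polynomial cost, rank $r$ & NP-hard\\ \hline
Hermitian, $|\lambda_{m+1}/\lambda_j|\le\rho$
 & $\rho<\frac{2\sqrt r}{r+1}$ & $\rho=\frac{2\sqrt r}{r+1}$, with $r+1$ terms\\
Diagonalizable, $|\lambda_{m+1}/\lambda_j|\le\rho$
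 & $\rho<\frac1{\sqrt r}$ & $\rho>\frac1{\sqrt r}$, with $r+2$ terms\\
Any $A$, $\|(I-QQ^*)A\|\le\alpha\,\sigma_{m+1}(A)$
 & $\alpha>\frac{r+1}{2\sqrt r}$ & $\alpha<\frac{r+1}{2\sqrt r}$, with $r+1$ terms
\end{tabular}
\end{center}
Here $\rho$ and $\alpha$ are fixed, and $Q$ may have more than $m$ columns. Cost is
counted in exact arithmetic. In the second row it is also polynomial in the
condition number of the eigenbasis. The last column holds for every prime
$r\equiv1\pmod4$, under randomized reductions, with mode sizes polynomial in $d$.
If matrices are classified by the rate at which the ranks of their powers grow, the
extra terms disappear and the two columns meet exactly. In the first row, the
threshold is also the point at which eigenvectors cease to be guaranteed low-rank
approximations. Finally, when $r$ may grow with $d$, the exponent $1/2$ remains
optimal even for mode size $8$ and an eigenvector of rank one.

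A condition of the form ``rank times squared damping factor is small'' was
introduced by Arad, Landau and Vazirani \cite{ALV} to prove that a ground state has
low entanglement. Kressner and Uschmajew \cite{KU} carried it over to matrices such
as \eqref{eq:kron}; see also \cite{Gelss}. The closest algorithms are those of Arad,
Landau, Vazirani and Vidick \cite{ALVV} and of Abrahamsen \cite{Abrahamsen}. From
them we take the idea of applying the left factors of a filter to a random subspace
of a left block. Abrahamsen's Corollary~3.5 computes a subspace $\mathcal Z$ in
polynomial time from a TT matrix $I_{\mathcal Z}\oplus F_\perp$ of rank $R$ for
which $nR\|F_\perp\|^2$ is small. Applied to a suitable Chebyshev filter, it gives
the upper bound in the first row for $m=1$. Both algorithms truncate the basis after
every step. We compress the operator instead, which removes the need for truncation
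and yields the purely relative bound \eqref{eq:introbound} without any gap or
normality assumption. Randomized low-rank approximation with TT test matrices
\cite{Batselier,Camano} follows the scheme of \cite{HMT}, whose spectral norm bound
involves the whole tail of singular values. That tail can exceed $\sigma_{m+1}$ by a
factor of order $n^{d/2}$. For the lower bounds we use two known ideas: expanding
Cayley graphs give quantum expanders \cite{Harrow}, and quantum expanders give short
Kronecker sums with a highly entangled dominant eigenvector \cite{Aharonov}. To our
knowledge, \eqref{eq:introbound} and the matching hardness results are new.

Section~\ref{sec:tensors} fixes notation, and Section~\ref{sec:algorithm} describes
the method. We bound its error in Section~\ref{sec:upper} and its cost in
Section~\ref{sec:cost}. Section~\ref{sec:lower} contains the lower bounds.

\section{Low-rank tensor representation}
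\label{sec:tensors}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Singular values
$\sigma_1\ge\sigma_2\ge\cdots$ are zero beyond the order of the matrix. The symbols
$C_0,C_1,\ldots$ denote absolute constants, each at least $1$.

\subsection{Families of TT matrices}

We need several TT matrices that share their cores. Let $R_0=1$, and let
$F_k(a,b)\in\C^{n_k\times n_k}$ be given for $1\le k\le d$, $1\le a\le R_{k-1}$ and
$1\le b\le R_k$. Define the \emph{left factors} by
\begin{equation}\label{eq:left}
L_0^1=1,\qquad L_k^b=\sum_{a}L_{k-1}^a\otimes F_k(a,b).
\end{equation}
We call $\F=\operatorname{span}\{L_d^1,\ldots,L_d^{R_d}\}$ a \emph{TT family} of
rank $R=\max_kR_k$. For $R_d=1$ this is the usual TT matrix format, and
\eqref{eq:kron} has rank at most $r$. For each $k$, every $F\in\F$ can be written as
\begin{equation}\label{eq:cut}
F=\sum_{b=1}^{R_k}L_k^b\otimes D_k^b ,
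\end{equation}
where $D_k^b$ acts on modes $k+1,\ldots,d$ and is a scalar for $k=d$. Only the
matrices $D_k^b$ depend on the choice of $F$.

\subsection{Rank growth}

Let $A$ have TT rank at most $r$, with $r\ge2$. Let $\F_q$ be the family for which
$(L_d^1,\ldots,L_d^{q+1})=(I,A,\ldots,A^q)$, and let $R(q)$ be the smallest rank of
such a representation. TT ranks multiply under matrix products and add when cores
are concatenated. This gives a representation of rank at most
\begin{equation}\label{eq:direct}
1+r+\cdots+r^q\le2r^q .
\end{equation}
TT rounding with tolerance zero \cite{Oseledets} reduces it to one of rank $R(q)$.
We say that $A$ has \emph{growth at most} $g$, where $g\ge2$, if
\begin{equation}\label{eq:growth}
R(q)\le2g^q\qquad\text{for all }q\ge0.
\end{equation}
By \eqref{eq:direct}, one may always take $g=r$.

\section{Randomized subspace projection}
\label{sec:algorithm}

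Algorithm~\ref{alg:sweep} builds the basis one mode at a time. After step $k$ it
holds the left factors, compressed to a subspace of the first $k$ modes. It then
attaches the next mode, applies each factor and its adjoint to a few random vectors,
and compresses to the span of the results. The compression is the block update
familiar from DMRG. However, the subspace is chosen without solving an eigenvalue
problem and without looking at the remaining modes.

\begin{algorithm}
\caption{Randomized subspace projection in one sweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\Require cores $F_k(a,b)$ of a TT family of rank $R$; block size $s$
\Ensure isometries $U_1,\ldots,U_d$, which are the TT cores of a basis $Q$
\State $N_0\gets1$, \ $B_0^1\gets1$
\For{$k=1,\ldots,d$}
 \State $H^b\gets\sum_aB_{k-1}^a\otimes F_k(a,b)$ for $b=1,\ldots,R_k$
   \Comment{Attach mode $k$}
 \State draw $\Omega\in\{\pm1\}^{N_{k-1}n_k\times s}$ with independent uniform entries
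 \State $U_k\gets$ orthonormal basis of the span of the columns of all
   $H^b\Omega$ and $(H^b)^*\Omega$
 \State $N_k\gets$ number of columns of $U_k$
 \State $B_k^b\gets U_k^*H^bU_k$ for $b=1,\ldots,R_k$ \Comment{Compress}
\EndFor
\end{algorithmic}
\end{algorithm}

The basis is defined by
\begin{equation}\label{eq:basis}
V_0=1,\qquad V_k=(V_{k-1}\otimes I_{n_k})U_k,\qquad Q=V_d .
\end{equation}
Each $V_k$ has $N_k\le2Rs$ orthonormal columns. Hence $Q$ is exactly orthonormal,
and every vector in its range has TT rank at most $2Rs$. Induction on
\eqref{eq:left} gives
\begin{equation}\label{eq:blocks}
H^b=(V_{k-1}\otimes I_{n_k})^*L_k^b(V_{k-1}\otimes I_{n_k}),\qquad
B_k^b=V_k^*L_k^bV_k .
\end{equation}
To solve \eqref{eq:eigen} we run the algorithm on $\F_q$ with $q\ge1$. The
Rayleigh--Ritz matrix $Q^*AQ$ is then available as $B_d^2$.

\section{Upper bounds on projection error}
\label{sec:upper}

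We first analyze one step and then a full sweep. The bounds for eigenvectors follow
by choosing a polynomial.

\subsection{A single step}

We use the following standard property of random sign matrices. A proof is given in
Appendix~\ref{app:sketch}. Compare \cite[Lemma~2.7]{ALVV}.

\begin{lemma}\label{lem:sketch}
Let $\Y$ be a finite-dimensional Hilbert space, and let $W$ have at most $m$
orthonormal columns in $\C^N\otimes\Y$. Let $\Omega\in\{\pm1\}^{N\times s}$ be
uniformly random and put $S=s^{-1}\Omega\Omega^*\otimes I_\Y$. With probability at
least $1-4\cdot81^me^{-s/C_0}$,
\begin{equation}\label{eq:sketch}
W^*SW\succeq\tfrac12I\qquad\text{and}\qquad\|S\|\le C_0(1+N/s).
\end{equation}
\end{lemma}

The next lemma adapts the range finder argument of \cite{HMT} to the test matrix
$\Omega\otimes I$. The point is that the dimension of $\Y$ does not enter.

\begin{lemma}\label{lem:step}
Let $H=\sum_bH^b\otimes D^b$ act on $\C^N\otimes\Y$, and let $\Omega$ be as above.
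With probability at least $1-4\cdot81^me^{-s/C_0}$, every isometry $U$ whose range
contains the columns of all $H^b\Omega$ satisfies
\[
\big\|\big((I-UU^*)\otimes I\big)H\big\|\le C_1\sqrt{1+N/s}\;\sigma_{m+1}(H).
\]
\end{lemma}

\begin{proof}
Let $W$ contain the $m$ leading right singular vectors of $H$, or all of them if
there are fewer. Then $\|H(I-WW^*)\|=\sigma_{m+1}(H)$. Assume \eqref{eq:sketch} and
define
\[
\Theta=SW(W^*SW)^{-1}W^* .
\]
The range of $\Theta$ lies in that of $\Omega\otimes I$. Hence the range of
$H\Theta$ lies in $\range(U)\otimes\Y$. Moreover $W^*(I-\Theta)=0$. Therefore
\[
\big((I-UU^*)\otimes I\big)H
=\big((I-UU^*)\otimes I\big)\,H(I-WW^*)\,(I-\Theta).
\]
The claim follows from
\[
\|\Theta\|\le\|S^{1/2}\|\,\big\|S^{1/2}W(W^*SW)^{-1}\big\|
=\|S\|^{1/2}\big\|(W^*SW)^{-1}\big\|^{1/2}\le\sqrt{2C_0(1+N/s)} .\qedhere
\]
\end{proof}

\subsection{A full sweep}

Compressing the first $k$ modes increases neither the singular values of $F$ nor the
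number of terms in \eqref{eq:cut} at later cuts. Each step therefore faces a problem
that is no worse than the original one, and earlier errors are not amplified.

\begin{theorem}\label{thm:sweep}
Let $m\ge1$, $0<\delta<1$ and $s\ge C_2(m+\log(d/\delta))$. Run
Algorithm~\ref{alg:sweep} on a TT family $\F$ of rank $R$. For each fixed
$F\in\F$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|F-QQ^*FQQ^*\|\le C_3\sqrt{dnR}\;\sigma_{m+1}(F).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi_k=V_kV_k^*\otimes I$, acting on all $d$ modes. By \eqref{eq:basis} these
orthogonal projectors are nested, with $\Pi_0=I$ and $\Pi_d=QQ^*$. The differences
$\Delta_k=\Pi_{k-1}-\Pi_k$ are therefore mutually orthogonal projectors.

Condition on the first $k-1$ steps and let $\widetilde V=V_{k-1}\otimes I$, where
$I$ acts on modes $k,\ldots,d$. By \eqref{eq:cut} and \eqref{eq:blocks},
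\[
H:=\widetilde V^*F\widetilde V=\sum_bH^b\otimes D_k^b .
\]
Since $\widetilde V$ is an isometry, $\sigma_{m+1}(H)\le\sigma_{m+1}(F)$. Apply
Lemma~\ref{lem:step} to $H$ and to $H^*$, with $U=U_k$ and $N=N_{k-1}n_k\le2nRs$.
Because $\widetilde V((I-U_kU_k^*)\otimes I)\widetilde V^*=\Delta_k$, we obtain
\begin{equation}\label{eq:onestep}
\|\Delta_kF\Pi_{k-1}\|\le\beta,\qquad\|\Pi_{k-1}F\Delta_k\|\le\beta,\qquad
\beta=C_1\sqrt{3nR}\;\sigma_{m+1}(F).
\end{equation}
The probability that \eqref{eq:onestep} fails for some $k$ is at most
$8d\cdot81^me^{-s/C_0}$. This is at most $\delta$ if $C_2$ is large enough.

Telescoping the matrices $\Pi_kF\Pi_k$ gives
\[
F-\Pi_dF\Pi_d=\sum_{k=1}^d\Delta_kF\Pi_{k-1}+\sum_{k=1}^d\Pi_kF\Delta_k .
\]
Every term has norm at most $\beta$, because $\Pi_k=\Pi_k\Pi_{k-1}$. The terms of
the first sum have mutually orthogonal ranges, and so do the adjoints of the terms
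of the second. Each sum thus has norm at most $\sqrt d\,\beta$.
\end{proof}

Multiplying by $I-QQ^*$ on the left shows that the right side of \eqref{eq:main}
also bounds $\|(I-QQ^*)F\|$. From now on $s=\lceil C_2(m+\log(d/\delta))\rceil$.

\subsection{Chebyshev polynomial filtering}

Let $c_q$ be the Chebyshev polynomial of degree $q$. It satisfies $|c_q|\le1$ on
$[-1,1]$ and $c_q(\cosh\xi)=\cosh(q\xi)$. The next theorem weighs its growth against
the factor $\sqrt R$ in \eqref{eq:main}.

\begin{theorem}\label{thm:hermitian}
Let $A$ be Hermitian with growth at most $g$. Suppose that
$|\lambda_{m+1}|\le\rho\,\omega$, where $\omega>0$ and $0<\rho<1$. Let $P$ be the
orthogonal projector onto the span of the eigenvectors with $|\lambda_j|\ge\omega$.
Run Algorithm~\ref{alg:sweep} on $\F_q$. With probability at least $1-\delta$,
\begin{equation}\label{eq:hermitian}
\|(I-QQ^*)P\|\le\epsilon:=3C_3\sqrt{dn}\,\Big(\frac{\sqrt g}{z}\Big)^{q},\qquad
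z=\frac{1+\sqrt{1-\rho^2}}{\rho},
\end{equation}
and $z>\sqrt g$ if and only if $\rho<2\sqrt g/(g+1)$. If $\epsilon\le1/2$, then on
the same event:
\begin{enumerate}
\item[(i)] If the $i$th largest eigenvalue is at least $\omega$, it is within
$2\epsilon^2\|A\|$ of the $i$th largest Ritz value. The corresponding statement
holds for eigenvalues at most $-\omega$.
\item[(ii)] Every Ritz pair $(\theta,u)$ with $|\theta|\ge\omega$ and $\|u\|=1$
satisfies $\|Au-\theta u\|\le3\epsilon\|A\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $F=c_q(A/(\rho\omega))\in\F_q$, so that $\sigma_{m+1}(F)\le1$. Since
$1/\rho=(z+z^{-1})/2$, the eigenvalues of $F$ on $\range(P)$ have modulus at least
$c_q(1/\rho)\ge z^q/2$. Theorem~\ref{thm:sweep} and \eqref{eq:growth} give
\[
\|(I-QQ^*)P\|\le2z^{-q}\|(I-QQ^*)F\|\le2z^{-q}C_3\sqrt{2dn\,g^q}\le\epsilon .
\]
The function $(z+z^{-1})/2$ is increasing for $z\ge1$ and equals
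$(g+1)/(2\sqrt g)$ at $z=\sqrt g$. This proves the stated equivalence.

For (i) and (ii) it suffices to treat the upper end of the spectrum. Let
$\mu\ge\omega$ be the $i$th largest eigenvalue, and let $P_i$ project onto
eigenvectors for the $i$ largest eigenvalues. For a unit vector $y\in\range(P_i)$
put $v=QQ^*y$. Then $\|v\|^2\ge1-\epsilon^2$ and
$\|P_iv\|\ge\langle y,v\rangle=\|v\|^2$, so that
$\|P_iv\|^2\ge(1-\epsilon^2)\|v\|^2$. Since $A+\|A\|I\succeq(\mu+\|A\|)P_i$, the
Rayleigh quotient is at least $\mu-2\epsilon^2\|A\|$ on the $i$-dimensional space
$QQ^*\range(P_i)$. The Courant--Fischer theorem gives (i).

For (ii), let $\theta\ge\omega$ and $w=(\theta I-A)u$. From $Q^*w=0$ we get
$\|Pw\|\le\epsilon\|w\|$ and $\langle u,w\rangle=0$. On the range of $I-P$ we have
$0\preceq\theta I-A\preceq2\|A\|I$. Hence
\[
(1-\epsilon^2)\|w\|^2\le\|(I-P)w\|^2\le2\|A\|\,\langle u,(I-P)w\rangle
=-2\|A\|\,\langle u,Pw\rangle\le2\epsilon\|A\|\,\|w\| .\qedhere
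\]
\end{proof}

The theorem assumes nothing about the ranks of the eigenvectors or about gaps among
$\lambda_1,\ldots,\lambda_m$. The family $\F_q$ contains the polynomials in $A-tI$
for every real $t$. The same run therefore obeys the corresponding bound for any
fixed shift, and the unwanted eigenvalues may lie in an interval that is not
centered at zero.

\subsection{Non-Hermitian matrices}

When the unwanted eigenvalues are only known to lie in a disk, we use the monomial
as the filter.

\begin{theorem}\label{thm:nonhermitian}
Let $A=X\Lambda X^{-1}$ be diagonalizable with growth at most $g$, and let
$\|X\|\|X^{-1}\|\le\kappa$. Define $\rho$, $\omega$, $P$ and $Q$ as in
Theorem~\ref{thm:hermitian}. With probability at least $1-\delta$,
\begin{equation}\label{eq:nonhermitian}
\|(I-QQ^*)P\|\le C_3\,\kappa^2\sqrt{2dn}\,\big(\rho\sqrt g\big)^q .
\end{equation}
\end{theorem}

\begin{proof}
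Take $F=A^q$. Setting the first $m$ eigenvalues to zero shows that
$\sigma_{m+1}(F)\le\kappa(\rho\omega)^q$. Every $y\in\range(P)$ equals $Fy'$ for
some $y'$ with $\|y'\|\le\kappa\omega^{-q}\|y\|$. Now apply
Theorem~\ref{thm:sweep}.
\end{proof}

\subsection{Low-rank approximation}

For $F=A$, Theorem~\ref{thm:sweep} approximates any TT matrix within a factor
$C_3\sqrt{dnr}$ of the best rank-$m$ error. Filtering removes the dependence on $d$
and $n$ in the limit of large degree.

\begin{theorem}\label{thm:range}
Let $A$ have TT rank at most $r$, with $r\ge2$, and let $q$ be odd. Run
Algorithm~\ref{alg:sweep} on the family spanned by
$A,\ (AA^*)A,\ \ldots,\ (AA^*)^{(q-1)/2}A$. With probability at least $1-\delta$,
\begin{equation}\label{eq:range}
\|(I-QQ^*)A\|\le\big(4C_3\sqrt{dn}\big)^{1/q}\;\frac{r+1}{2\sqrt r}\;\sigma_{m+1}(A).
\end{equation}
If $A$ is Hermitian with growth at most $g$ and the family $\F_q$ is used, then
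\eqref{eq:range} holds with $g$ in place of $r$.
\end{theorem}

\begin{proof}
The family has rank at most $2r^q$. Write $\sigma=\sigma_{m+1}(A)$. If $\sigma=0$,
apply Theorem~\ref{thm:sweep} to $A$. Otherwise let $A=\sum_i\sigma_iu_iv_i^*$ be a
full singular value decomposition. Since $c_q$ is odd,
$F=\sum_ic_q(\sigma_i/\sigma)u_iv_i^*$ belongs to the family, and
$\sigma_{m+1}(F)\le1$. By Theorem~\ref{thm:sweep}, every unit vector $u$ with
$Q^*u=0$ satisfies
\[
\sum_i|\langle u_i,u\rangle|^2c_q(\sigma_i/\sigma)^2=\|F^*u\|^2\le K^2,\qquad
K=C_3\sqrt{2dn\,r^q}.
\]
Let $\varphi(t)=c_q(\sqrt{\max(t,1)})^2$ for $t\ge0$. For $t\ge1$ this equals
$(1+c_q(2t-1))/2$, which is increasing and convex. Hence $\varphi$ is convex on
$[0,\infty)$. Also $\varphi(t)\le1+c_q(\sqrt t)^2$. Jensen's inequality gives
\[
\varphi\big(\|A^*u\|^2/\sigma^2\big)\le1+K^2\le2K^2 .
\]
If $\|A^*u\|\le\sigma$ there is nothing to prove. Otherwise write
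$\|A^*u\|=\sigma\cosh\xi$ with $\xi>0$. Then $e^{q\xi}/2\le\sqrt2K$, that is,
\[
\xi\le\tfrac1q\log\big(4C_3\sqrt{dn}\big)+\log\sqrt r .
\]
The inequality $\cosh(a+b)\le e^a\cosh b$ for $a\ge0$ gives \eqref{eq:range}. For
Hermitian $A$ we have $F=c_q(A/\sigma)\in\F_q$, and this family has rank at most
$2g^q$.
\end{proof}

\section{Computational cost and implementation}
\label{sec:cost}

\subsection{Operation counts}

We count exact arithmetic operations, including square roots and comparisons. The
matrices $H^b$ have order at most $2nRs$, and each step handles at most $R$ of them.
Line 3 costs $O(n^2R^4s^2)$, line 5 costs $O(n^2R^3s^3)$ and line 7 costs
$O(n^2R^4s^3)$. A sweep therefore costs
\begin{equation}\label{eq:cost}
O\big(dn^2R^4(m+\log(d/\delta))^3\big).
\end{equation}
Forming and rounding the cores of the families in Section~\ref{sec:upper} costs
$O(dn^3r^{3q})$.

\begin{corollary}\label{cor:poly}
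Fix $r\ge g\ge2$. Let $A$ be given with TT rank at most $r$ and have growth at most
$g$. Each of the following is achieved with probability at least $1-\delta$, at a
cost polynomial in $d$, $n$, $m$, $1/\epsilon$ and $\log(1/\delta)$.
\begin{enumerate}
\item[(i)] $\|(I-QQ^*)P\|\le\epsilon$ in the setting of
Theorem~\ref{thm:hermitian}, for fixed $\rho<2\sqrt g/(g+1)$.
\item[(ii)] $\|(I-QQ^*)P\|\le\epsilon$ in the setting of
Theorem~\ref{thm:nonhermitian}, for fixed $\rho<1/\sqrt g$. Here the bound $\kappa$
is given, and the cost is also polynomial in $\kappa$.
\item[(iii)] $\|(I-QQ^*)A\|\le\alpha\,\sigma_{m+1}(A)$ for fixed
$\alpha>(r+1)/(2\sqrt r)$, or for fixed $\alpha>(g+1)/(2\sqrt g)$ if $A$ is
Hermitian.
\end{enumerate}
If $r$ is part of the input and $\eta>0$ is fixed, the same holds for
$\rho=r^{-1/2-\eta}$ and $\alpha=r^{1/2+\eta}$, at a cost that is also polynomial
in $r$.
\end{corollary}

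\begin{proof}
By \eqref{eq:hermitian}, \eqref{eq:nonhermitian} and \eqref{eq:range}, it suffices
in each case to have $\tau^q\ge Z$. Here $Z\ge1$ is polynomial in $d$, $n$, $\kappa$
and $1/\epsilon$, and $\tau>1$ is, respectively, $z/\sqrt g$, $1/(\rho\sqrt g)$, or
the ratio of $\alpha$ to its threshold. The smallest such odd $q$ satisfies
$r^q\le r^2Z^{\log r/\log\tau}$. The exponent is constant for fixed parameters. In
the last statement we take $g=r$, and then $\tau\ge r^\eta$ in all three cases.
\end{proof}

The degree of the polynomial grows without bound as $\rho$ or $\alpha$ approaches
its threshold.

\subsection{Inexact cores}

The sweep tolerates errors in line 5. Suppose that each $U_k$ is replaced by an
isometry of the same size whose range projector differs by at most $\zeta$. Then
$\beta$ in \eqref{eq:onestep} increases by at most $\zeta\|F\|$. Later steps use
only that $V_k$ is an isometry with at most $2Rs$ columns. The right side of
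\eqref{eq:main} therefore increases by at most $2\sqrt d\,\zeta\|F\|$. We do not
carry out a full floating-point analysis.

\section{Lower bounds}
\label{sec:lower}

We now show that the thresholds in Corollary~\ref{cor:poly} belong to the problem
and not to the method. Throughout this section $p\equiv1\pmod4$ is a fixed prime.

\subsection{Test problems}

\paragraph{Constraint systems.}
A \emph{system} consists of Boolean variables $x_1,\ldots,x_M$ and $d$ constraints.
Each constraint involves between one and three variables, and each variable occurs
in exactly two constraints. Thus $M\le3d/2$.

Every 3-SAT formula can be turned into a system with the same number of solutions.
Give each occurrence of a variable its own copy. Attach to each copy one new
constraint, and link the new constraints that belong to the same original variable
in a path, using one auxiliary variable per link. Each new constraint requires all
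of its variables to be equal.

By the theorem of Valiant and Vazirani \cite{VV}, it is therefore NP-hard under
randomized reductions to distinguish systems with exactly one solution from systems
with none.

\paragraph{Ramanujan graphs.}
Let $\G$ be the set of $a\in\mathbb Z^4$ with $a_0^2+a_1^2+a_2^2+a_3^2=p$ and $a_0$
positive and odd. It has $p+1$ elements. For a prime $\ell\equiv1\pmod{4p}$, choose
$\iota\in\FF_\ell$ with $\iota^2=-1$ and set
\[
\gamma_\ell(a)=\begin{bmatrix}a_0+\iota a_1&a_2+\iota a_3\\
-a_2+\iota a_3&a_0-\iota a_1\end{bmatrix}\in\mathrm{PGL}_2(\FF_\ell).
\]
The determinant $p$ is a square modulo $\ell$ by quadratic reciprocity, so
$\gamma_\ell(a)\in\PSL_2(\FF_\ell)$. Changing the signs of $a_1,a_2,a_3$ inverts
$\gamma_\ell(a)$.

We use the following theorem of Lubotzky, Phillips and Sarnak \cite{LPS}. The graph
in (b) is their graph of modulus $\ell_1\cdots\ell_M$. For composite moduli see
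\cite[Sections~7.3 and 7.4]{Lubotzky}.

\begin{theorem}[\cite{LPS,Lubotzky}]\label{thm:lps}
Let $\ell_1,\ldots,\ell_M$ be distinct primes congruent to $1$ modulo $4p$.
\begin{enumerate}
\item[(a)] For each $e$, the elements $\gamma_{\ell_e}(a)$, $a\in\G$, generate
$\PSL_2(\FF_{\ell_e})$.
\item[(b)] Let $\Gamma$ be the group generated by the tuples
$\gamma(a)=(\gamma_{\ell_1}(a),\ldots,\gamma_{\ell_M}(a))$, $a\in\G$. Every
adjacency eigenvalue of the corresponding Cayley graph is $\pm(p+1)$ or has modulus
at most $2\sqrt p$.
\end{enumerate}
\end{theorem}

The groups $\PSL_2(\FF_{\ell_e})$ are simple, nonabelian and pairwise
nonisomorphic. By (a), each is a composition factor of $\Gamma$. Comparing orders
gives
\begin{equation}\label{eq:product}
\Gamma=\PSL_2(\FF_{\ell_1})\times\cdots\times\PSL_2(\FF_{\ell_M}).
\end{equation}
This group has no subgroup of index two, so its connected Cayley graph is not
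bipartite. Thus $p+1$ is a simple eigenvalue and $-(p+1)$ is not an eigenvalue.
Every irreducible representation occurs in the regular one. Consequently, for every
finite-dimensional unitary representation $\pi$ of $\Gamma$,
\begin{equation}\label{eq:tempered}
\sum_{a\in\G}\pi(\gamma(a))\quad
\begin{cases}\text{equals }(p+1)I&\text{on the $\Gamma$-invariant vectors},\\
\text{has norm at most }2\sqrt p&\text{on their orthogonal complement}.\end{cases}
\end{equation}

\paragraph{The matrices.}
We assign one prime to each variable and one mode to each constraint. The group
$\Gamma$ is exponentially large, but each mode sees at most three of its factors.
The same $p+1$ generators test all variables for consistency at once.

\begin{lemma}\label{lem:construction}
From a system one can compute in polynomial time a real symmetric matrix $A$ of the
form \eqref{eq:kron}, with $p+1$ terms, rational entries and mode sizes polynomial
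in $d$, such that:
\begin{enumerate}
\item[(i)] the multiplicity of $p+1$ as an eigenvalue of $A$ is the number of
solutions;
\item[(ii)] all other eigenvalues lie in $[-2\sqrt p,2\sqrt p]$;
\item[(iii)] $A$ has growth at most $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_1,\ldots,\ell_M$ be the first $M$ primes congruent to $1$ modulo $4p$.
They are $O(M\log M)$ by the prime number theorem for arithmetic progressions. Let
$\pi_e$ be the permutation representation of $\Gamma$ on $\Y_e=\C^{\ell_e+1}$ in
which the $e$th factor of \eqref{eq:product} acts on the projective line over
$\FF_{\ell_e}$. Let $E_e^0$ be the orthogonal projector onto the constant vectors,
and let $E_e^1=I-E_e^0$. Both are rational and commute with $\pi_e$.

Let $J_k$ be the set of variables in constraint $k$. Mode $k$ is the space
$\bigotimes_{e\in J_k}\Y_e$, on which we define
\[
E_{(k)}=\sum_{\substack{y\in\{0,1\}^{J_k}\\ y\text{ satisfies constraint }k}}\
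\bigotimes_{e\in J_k}E_e^{y_e},\qquad
A_k^{(a)}=\Big(\bigotimes_{e\in J_k}\pi_e(\gamma(a))\Big)E_{(k)} .
\]
Put $A=\sum_{a\in\G}A_1^{(a)}\otimes\cdots\otimes A_d^{(a)}$. Every variable occurs
twice, so after reordering factors the full space is
$\bigotimes_e(\Y_e\otimes\Y_e)$. On this space
\[
A=\Big(\sum_{a\in\G}\pi(\gamma(a))\Big)E,\qquad
\pi=\bigotimes_e(\pi_e\otimes\pi_e),\qquad E=E_{(1)}\otimes\cdots\otimes E_{(d)} .
\]
The matrix $E$ is an orthogonal projector that commutes with $\pi$, and the
generators are closed under inversion. Hence $A$ is symmetric. By
\eqref{eq:tempered}, it equals $(p+1)I$ on the invariant vectors in $\range(E)$ and
has norm at most $2\sqrt p$ on their orthogonal complement. This proves (ii).

The group $\PSL_2(\FF_{\ell_e})$ acts doubly transitively on the projective line.
Its invariant vectors in $\Y_e\otimes\Y_e$ therefore form a two-dimensional space,
with orthogonal basis $\vect(E_e^0)$, $\vect(E_e^1)$. By \eqref{eq:product}, the
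invariant vectors of $\pi$ have the orthogonal basis
\begin{equation}\label{eq:invariants}
\phi_x=\bigotimes_e\vect(E_e^{x_e}),\qquad x\in\{0,1\}^M .
\end{equation}
The projector $E_e^y\otimes E_e^{y'}$ fixes $\vect(E_e^{x_e})$ if $y=y'=x_e$ and
annihilates it otherwise. Hence $E\phi_x=\phi_x$ if $x$ is a solution, and
$E\phi_x=0$ if it is not. This proves (i).

For $1\le j\le q$, the power $A^j$ is a linear combination of matrices $\pi(w)E$.
Here $w$ runs over the words of length at most $q$ in the generators in which no
generator is followed by its inverse. Each $\pi(w)E$ is a single Kronecker product
over the $d$ modes. Together with the identity, there are at most
\[
2+(p+1)\frac{p^q-1}{p-1}\le2p^q
\]
of these products, since $p\ge5$. Their partial products over the first $k<d$ modes
serve as left factors for $\F_q$, and the last rank is $q+1\le2p^q$. This proves
(iii).
\end{proof}

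\subsection{Hardness at the threshold}

We say that an algorithm \emph{finds a unit vector $\psi$ with overlap $\nu$} if,
with probability at least $1/2$, it outputs a list of TT vectors whose span contains
a unit vector $v$ with $|\langle v,\psi\rangle|\ge\nu$. For small $\nu$ this asks
much less than Corollary~\ref{cor:poly} provides.

\begin{theorem}\label{thm:hard}
Fix a prime $p\equiv1\pmod4$ and $b>0$. The following problems are NP-hard under
randomized reductions, for rational matrices of the form \eqref{eq:kron} with growth
at most $p$ and mode sizes polynomial in $d$.
\begin{enumerate}
\item[(i)] Given a symmetric $A$ with $p+1$ terms and
$|\lambda_2/\lambda_1|\le2\sqrt p/(p+1)$, find $\psi_1$ with overlap $d^{-b}$.
\item[(ii)] For fixed $\rho\in(1/\sqrt p,1)$ and a suitable constant
$\kappa=\kappa(p,\rho)$: given a diagonalizable $A$ with $p+2$ terms, eigenbasis
condition number at most $\kappa$ and $|\lambda_2/\lambda_1|\le\rho$, find $\psi_1$
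with overlap $d^{-b}$.
\item[(iii)] For fixed $\alpha<(p+1)/(2\sqrt p)$: given $A$ as in (i), find TT
vectors such that the orthogonal projector $\Pi$ onto their span satisfies
$\|(I-\Pi)A\|\le\alpha\,\sigma_2(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given a system with at most one solution, form $A$ by
Lemma~\ref{lem:construction}. Run the supposed algorithm for its allotted polynomial
time, and reject if it does not return a list of TT vectors. Let $Y$ have these
vectors as columns. Choose $t=O(\log d)$ such that
$(p+1)^td^{-b}>(2\sqrt p)^t$. Accept if and only if
\[
Y^*\big(A^{2t}-(4p)^tI\big)Y
\]
has a positive eigenvalue. The power $A^{2t}$ is a sum of $(p+1)^{2t}=d^{O(1)}$
Kronecker products. The test can thus be carried out exactly in polynomial time, by
TT inner products and symmetric Gaussian elimination.

If the system has no solution, then $\|A\|\le2\sqrt p$ and the test rejects for
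every $Y$. If it has one solution, then $\lambda_1=p+1$ and $A$ satisfies the
promise. A unit vector $v\in\range(Y)$ with overlap $d^{-b}$ has
$\|A^tv\|\ge(p+1)^td^{-b}>(2\sqrt p)^t$, so the test accepts.

(ii) Let $A$ come from a system with one solution. For a rational $h$ with
$\sqrt p<h<(p+1)/2$, append a mode of size two and put
\[
A'=A\otimes\begin{bmatrix}1&0\\0&0\end{bmatrix}
+I\otimes\begin{bmatrix}0&-h^2\\1&0\end{bmatrix}.
\]
Each power $(A')^j$ has the form $\sum_{i\le j}A^i\otimes T_{ij}$ with $2\times2$
matrices $T_{ij}$. Appending these as a last core shows that $A'$ has growth at most
$p$.

The matrix $A'$ is unitarily similar to a direct sum of companion matrices of
$x^2-\lambda x+h^2$, one for each eigenvalue $\lambda$ of $A$. For
$|\lambda|\le2\sqrt p$, the two roots have modulus $h$ and are at least
$2\sqrt{h^2-p}$ apart. For $\lambda=p+1$ they are real and satisfy $x_+>h>x_->0$.
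The eigenvector for a root $x$ is $(x,1)^{\mathrm T}$. Hence $A'$ has an eigenbasis
whose condition number is bounded in terms of $p$ and $h$, and its eigenvalue ratio
is at most $h/x_+$. As $h\downarrow\sqrt p$ we have $x_+\to p$, so we can fix $h$
with $h/x_+\le\rho$.

The dominant eigenvector of $A'$ is proportional to
$\psi_1\otimes(x_+,1)^{\mathrm T}$. Replace each returned vector by its two slices
along the last mode. The span of the slices has at least the same overlap with
$\psi_1$, and the test in (i) applies. For a system without solutions we form $A'$
in the same way, and the test rejects as before.

(iii) For a system with one solution,
$(p+1)\|(I-\Pi)\psi_1\|\le\|(I-\Pi)A\|\le2\alpha\sqrt p$. Thus $\|\Pi\psi_1\|$ is
bounded below by a positive constant, and the test in (i) applies with a constant
$t$.
\end{proof}

The reductions use only rational operations and comparisons. They apply both to
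Turing machines, where a randomized polynomial-time algorithm would imply
$\mathrm{NP}=\mathrm{RP}$, and to the arithmetic model of Section~\ref{sec:cost}.

For $g=p$, the three thresholds in Theorem~\ref{thm:hard} equal those in
Corollary~\ref{cor:poly}. For a general number $r$ of terms, take the largest prime
$p\equiv1\pmod4$ with $p+2\le r$. Since $p/r\to1$, the thresholds are
$(2+o(1))/\sqrt r$, $(1+o(1))/\sqrt r$ and $(1/2+o(1))\sqrt r$ as $r\to\infty$.

\subsection{Ranks of the eigenvectors}

Below the Hermitian threshold, Corollary~\ref{cor:poly} shows that the wanted
eigenvectors have approximations of polynomial TT rank. At the threshold this fails,
regardless of any complexity assumption.

\begin{theorem}\label{thm:rank}
For every even $d$ there is a symmetric matrix \eqref{eq:kron} with $p+1$ terms,
growth at most $p$, mode sizes $O(d\log d)$ and
$|\lambda_2/\lambda_1|\le2\sqrt p/(p+1)$, such that every unit vector $v$ of TT rank
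at most $R$ satisfies $|\langle v,\psi_1\rangle|^2\le R/(d/2)!$.
\end{theorem}

\begin{proof}
Let $M=d/2$, and let constraints $e$ and $M+e$ both require $x_e=1$. Apply
Lemma~\ref{lem:construction}. By \eqref{eq:invariants}, the unfolding of $\psi_1$ at
the middle cut is a multiple of the projector $E_1^1\otimes\cdots\otimes E_M^1$. It
has $\ell_1\cdots\ell_M\ge M!$ equal nonzero singular values. The bound follows from
the Eckart--Young theorem.
\end{proof}

Methods based on truncation are meant for eigenvectors that are known to have low
rank. One may hope that this knowledge, or a small mode size, allows much weaker
separation. It does not change the exponent. The proof combines the small-bias
construction of \cite{AGHP} with a fingerprinting check in the spirit of
\cite{Condon}.

\begin{theorem}\label{thm:rankone}
Fix $0<\eta<1/2$, and let $r$ be part of the input. It is NP-hard under randomized
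reductions to find $\psi_1$ with overlap $1/2$ for a rational diagonal matrix
\eqref{eq:kron} with mode sizes at most $8$ and
$|\lambda_2/\lambda_1|\le r^{-1/2+\eta}$. For such a matrix $\psi_1$ has rank one.
\end{theorem}

\begin{proof}
Given a system, let $\FF$ be the smallest field of characteristic two with
$|\FF|\ge\max(3M,M^{1/(2\eta)})$. Let $\Tr\colon\FF\to\FF_2$ be its trace, and put
$r=|\FF|^2$. Index mode $k$ by the local assignments $y_k\in\{0,1\}^{J_k}$. For
$(u,w)\in\FF^2$, let $A_k^{(u,w)}$ be diagonal, with entry
\[
(-1)^{\Tr\left(w\sum_{e\in J_k}y_{k,e}u^{e-1}\right)}
\]
if $y_k$ satisfies constraint $k$, and $0$ otherwise. Let
$A=r^{-1}\sum_{u,w}A_1^{(u,w)}\otimes\cdots\otimes A_d^{(u,w)}$.

The diagonal entry of $A$ at $(y_1,\ldots,y_d)$ is zero if some $y_k$ violates its
constraint. Otherwise, averaging over $w$ shows that it is the fraction of
$u\in\FF$ that are roots of
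\[
\sum_{e=1}^M\big(y_{k(e),e}+y_{k'(e),e}\big)u^{e-1},
\]
where $k(e)$ and $k'(e)$ are the two constraints containing $x_e$. This polynomial
is zero exactly when the local assignments agree. The entry is therefore $1$ for
each solution, and at most $M/|\FF|\le\min(1/3,r^{-1/2+\eta})$ in all other cases.

With one solution, $A$ satisfies the promise, and a unit vector $v$ with overlap
$1/2$ has $\|Av\|\ge1/2$. With no solution, $\|A\|\le1/3$. The two cases are
distinguished by testing whether $Y^*(A^2-I/9)Y$ has a positive eigenvalue, where
$Y$ holds the returned vectors.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

One randomized sweep approximates any TT matrix in the spectral norm, at the price
of a factor proportional to $\sqrt{dn}$ times the square root of its rank. A filter
therefore succeeds from no initial information as soon as its gain per degree
exceeds the square root of its rank growth per degree. For Chebyshev filters this
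happens exactly below the Ramanujan ratio $2\sqrt g/(g+1)$. When $g$ is a prime
congruent to $1$ modulo $4$, Ramanujan graphs give NP-hard problems at that ratio.
In this sense Chebyshev filtering is optimal among all polynomial-time methods for
general Hermitian TT matrices.

Several questions remain. Measured by the number of Kronecker terms, our Hermitian
upper and lower bounds differ by one term. The sharp constants use mode sizes that
grow with $d$. For bounded mode sizes, or for eigenvectors promised to have low
rank, we have determined only the exponent, and only when $r$ may grow. Finally, the
Hamiltonians studied in \cite{Dektor} have eigenvalue ratios close to one, so
Corollary~\ref{cor:poly} does not cover them. Theorem~\ref{thm:sweep} applies to any
filter that is available as a TT matrix, but a filter of small enough rank must then
exploit further structure, such as locality. We have not tested the method
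numerically.

\appendix

\section{Proof of Lemma~\ref{lem:sketch}}
\label{app:sketch}

\begin{proof}
Fix a unit vector $x\in\C^N\otimes\Y$ and reshape it into a matrix $X$ with $N$
rows. The real matrix $T=\operatorname{Re}(XX^*)$ is positive semidefinite and has
trace one. If $\omega_1,\ldots,\omega_s$ are the columns of $\Omega$, then
\[
s\,\langle x,Sx\rangle=\sum_{i=1}^s\omega_i^{\mathrm T}T\omega_i .
\]
This is a quadratic form in independent random signs. Its matrix $I_s\otimes T$ has
trace $s$, spectral norm at most $1$ and squared Frobenius norm at most $s$. The
Hanson--Wright inequality \cite[Theorem~6.2.1]{Vershynin} gives
\[
\Pr\big\{|\langle x,Sx\rangle-1|>\tfrac14\big\}\le2e^{-s/C_0}
\]
for a large enough absolute constant $C_0$.

The unit sphere of $\range(W)$ has a $\frac14$-net with at most $9^{2m}=81^m$
points. The norm of the Hermitian matrix $W^*SW-I$ is at most twice the largest
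modulus of its quadratic form on this net. Hence $\|W^*SW-I\|\le1/2$, except with
probability $2\cdot81^me^{-s/C_0}$.

Finally, $\|\Omega\|$ is at most an absolute constant times $\sqrt N+\sqrt s$,
except with probability $2e^{-s}$ \cite[Theorem~4.4.5]{Vershynin}. Since
$\|S\|=\|\Omega\|^2/s$, the second bound in \eqref{eq:sketch} follows after
enlarging $C_0$.
\end{proof}

\end{document}
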